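\documentclass[10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spt}{spt}

\begin{document}
\title[Calibration from cyclical monotonicity]{Cyclical monotonicity and the calibration of optimal transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kim, McCann and Warren proved that the support of an optimal transport plan, viewed as a current, maximizes mass in its homology class for a metric of signature $(n,n)$. We give a short proof from cyclical monotonicity and the area formula. It needs no Kantorovich potentials, no existence theorem for optimal maps, and no theorem on second differentiability.
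\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to prove the calibration theorem of Kim, McCann and Warren \cite{KMW} with only the measure theory that goes into defining a rectifiable current.

Let $\rho$ and $\bar\rho$ be smooth positive probability densities on oriented $n$-manifolds $M$ and $\bar M$, which may have boundary. Let $c\geq0$ be a continuous cost on $M\times\bar M$, smooth on an open set $N$ whose complement is called the cut locus. A \emph{plan} is a measure $\gamma$ on $M\times\bar M$ with marginals $\rho$ and $\bar\rho$. It is \emph{optimal} if it minimizes $\int c\,d\gamma$ among plans. Writing $D$ and $\bar D$ for derivatives in the two factors, we assume throughout that on $N$:
\begin{itemize}
\item[(A1)] the maps $\bar x\mapsto Dc(x,\bar x)$ and $x\mapsto\bar Dc(x,\bar x)$ are injective;
\item[(A2)] the matrix $C:=-D\bar Dc=(-\partial^2c/\partial x^i\partial\bar x^j)$ is invertible.
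\end{itemize}
The metric and the $n$-form of \cite{KMW} are
\begin{equation}\label{metric}
h=\frac{\lambda}{2}\begin{pmatrix}0&C\\ C^T&0\end{pmatrix},\quad
\lambda=\left(\frac{\rho(x)\bar\rho(\bar x)}{|\det C|}\right)^{1/n},\qquad
\Phi=\frac{\rho(x)\,dx+\bar\rho(\bar x)\,d\bar x}{2}.
\end{equation}
Their main result \cite[Theorem 3.10]{KMW} is the following. It is contained in Theorem~\ref{th:main} below, and mass is defined in Section~\ref{S:planes}.

\begin{theorem}[Kim, McCann and Warren]\label{th:intro}
Let $\gamma$ be an optimal plan whose support is a compact subset of $N$, and let $T$ be the current of integration over $\spt\gamma$. Then $\|T\|\geq\|S\|$ for every compactly supported $n$-current $S$ homologous to $T$ in $N$, where $\|\cdot\|$ is mass with respect to $h$.
\end{theorem}

The conformal class of $h$ was introduced by Kim and McCann \cite{KM}. Calibrations in indefinite signature are due to Mealy \cite{Me}, and Warren \cite{W} applied them to the Monge--Amp\`ere equation. Harvey and Lawson \cite{HL} place the theorem within split special Lagrangian geometry. They prove volume maximization for rectifiable currents whose tangent planes are spacelike and special Lagrangian. More recently the theorem has been used in regularity theory \cite{BLMR} and in the study of geometric flows \cite{BWW}.

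The difficulty is that $\spt\gamma$ need not be smooth, and one must still show that $\Phi$ calibrates it. The proof in \cite{KMW}, the only one we know in this generality, starts from Kantorovich potentials and the optimal maps they generate in both directions. It differentiates these maps using semiconcavity and Alexandrov's theorem, and invokes the Jacobian equation almost everywhere. The current is built in a different parametrization, by $z=x+\bar x$, and a further argument handles the part of it that projects to null sets in both factors.

We work in the variable $z$ alone and differentiate the cyclical monotonicity inequality itself. Applied to nearby points, it shows that almost every tangent plane is Lagrangian and weakly spacelike. Applied to two points in one fibre, it gives the injectivity needed in the area formula, which then identifies both $\rho\,dx$ and $\bar\rho\,d\bar x$ with $\gamma$ along the support. A single pointwise inequality, valid for degenerate and nondegenerate planes alike, completes the proof. The semiconcavity hypothesis of \cite{KMW} is not needed.

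Each step has antecedents. Lemma~\ref{lem:cal} is the inequality of \cite{Me,W,KMW}, and the closing appeal to Stokes' theorem is the usual one. Degenerate planes are also approximated by spacelike ones in \cite[Lemma 3.8]{KMW}. The coordinate $z$ goes back to Minty \cite{Mi} (see also \cite{AA}). McCann, Pass and Warren \cite{MPW} used it to prove Lemma~\ref{lem:minty}, and combined it with the area formula to derive the Jacobian equation for optimal maps that are injective and continuous on a set of full measure. Proposition~\ref{prop:area} adapts their argument. Reading cyclical sums as line integrals is an idea of Rockafellar \cite{R}. For general costs it appears in McCann's survey \cite[Section 6]{Mc}, which also has the two-point case of Lemma~\ref{lem:sym}. Champion and De Pascale \cite{CD} obtained single-valuedness directly from twist and monotonicity, and Lemma~\ref{lem:twist} is an easy instance of that principle.

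Section~\ref{S:planes} contains the definitions and the linear algebra. Section~\ref{S:plans} proves the theorem. The analytic results we quote are the extension of Lipschitz maps, Rademacher's theorem, Lebesgue's density theorem and the area formula \cite[Sections 1.7, 3.1, 3.3]{EG}.

\section{Spacelike Planes and Mass}\label{S:planes}

We use only product charts of $N$ in which $x$ is positively oriented and $\det C>0$. By (A2), the second condition can be arranged by reflecting a coordinate of $\bar x$. Changes between such charts preserve orientation in both factors, so
\[
\alpha=\rho(x)\,dx^1\wedge\dots\wedge dx^n,\qquad
\bar\alpha=\bar\rho(\bar x)\,d\bar x^1\wedge\dots\wedge d\bar x^n
\]
are well defined closed forms on $N$. As in \cite{KMW}, this convention fixes the signs in $\Phi=(\alpha+\bar\alpha)/2$.

For $n\times n$ matrices $X,\bar X$, let $\xi=[X,\bar X]$ be the wedge product of the tangent vectors $(Xe_i,\bar Xe_i)$, $i=1,\dots,n$, and put
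\[
B=\lambda X^TC\bar X.
\]
By \eqref{metric}, the Gram matrix of these vectors is $(B+B^T)/2$, and
\begin{equation}\label{det}
\det B=\rho\det X\cdot\bar\rho\det\bar X=\alpha(\xi)\,\bar\alpha(\xi).
\end{equation}
We call $\xi$ \emph{spacelike} if the Gram matrix is positive definite, and then $\|\xi\|_h$ is the square root of its determinant. We call $\xi$ \emph{positive} if it is spacelike and $\alpha(\xi)>0$.

\begin{definition}[{\cite[Definition 2.1]{KMW}}]
A smooth $n$-form $\psi$ on $N$ has \emph{comass at least one} if $\psi(\xi)\geq\|\xi\|_h$ for every positive $\xi$. The \emph{mass} of a compactly supported $n$-current $S$ in $N$ is
\[
\|S\|=\inf\{S(\psi):\psi\text{ has comass at least one}\}.
\]
\end{definition}

Two such currents are \emph{homologous} if their difference is the boundary of a compactly supported current in $N$. They then agree on closed forms.

\begin{lemma}\label{lem:cal}
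Every spacelike $\xi$ satisfies $\alpha(\xi)\bar\alpha(\xi)\geq\|\xi\|_h^2$. Consequently $\Phi$ has comass at least one.
\end{lemma}

\begin{proof}
By homogeneity we may take the spanning vectors orthonormal. Then $B=I+W$ with $W$ skew. The nonzero eigenvalues of $W$ come in imaginary pairs $\pm iw_j$, so $\det B=\prod_j(1+w_j^2)\geq1$, and \eqref{det} gives the first claim. If $\xi$ is positive, it follows that $\bar\alpha(\xi)>0$ and $\Phi(\xi)\geq\sqrt{\alpha(\xi)\bar\alpha(\xi)}\geq\|\xi\|_h$.
\end{proof}

In particular $dx$ and $d\bar x$ have the same sign on a spacelike $n$-vector. So our positive $n$-vectors are exactly the $\tau$-oriented spacelike ones of \cite{KMW}, where $\tau$ is patched together from the local forms $(dx+d\bar x)/2$.

\begin{lemma}\label{lem:limit}
Suppose that at some point $v\cdot Cv>0$ for all $v\neq0$. Let $\xi=[X,\bar X]$, where $X+\bar X=I$ and $v\cdot Bv\geq0$ for all $v$. Then $\xi$ is a limit of positive $n$-vectors, so $\alpha(\xi),\bar\alpha(\xi)\geq0$. If $B$ is also symmetric, then every $\psi$ of comass at least one satisfies
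\begin{equation}\label{key}
\psi(\xi)\geq\sqrt{\alpha(\xi)\,\bar\alpha(\xi)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_t=[X+tI,\bar X+tI]$ for $t>0$. Given $v\ne0$, put $a=Xv$ and $b=\bar Xv$. Since $v=a+b$,
\[
(a+tv)\cdot C(b+tv)=(1+2t)\,a\cdot Cb+t\,(a\cdot Ca+b\cdot Cb)+t^2\,v\cdot Cv>0.
\]
Thus $\xi_t$ is spacelike and $X+tI$ is invertible. The monic polynomial $\det(X+tI)$ has no positive root, so it is positive for $t>0$. Hence $\xi_t$ is positive, and $\xi_t\to\xi$ as $t\to0$. If $B$ is symmetric, then $\psi(\xi_t)\geq\|\xi_t\|_h\to\sqrt{\det B}$, and \eqref{det} gives \eqref{key}.
\end{proof}

\section{Optimal Plans as Calibrated Currents}\label{S:plans}

A set $\Gamma\subset M\times\bar M$ is \emph{$c$-cyclically monotone} if
\begin{equation}\label{cyc}
\sum_{k=1}^m c(x_k,\bar x_k)\leq\sum_{k=1}^m c(x_k,\bar x_{k+1}),\qquad \bar x_{m+1}=\bar x_1,
\end{equation}
for every finite list of points $(x_k,\bar x_k)\in\Gamma$. The support of an optimal plan $\gamma$ of finite cost has this property, by the following standard argument \cite{GM}. If \eqref{cyc} failed at points of $\spt\gamma$, it would fail throughout small neighborhoods of them. Let $\gamma_k$ be the normalized restrictions of $\gamma$ to these neighborhoods, with marginals $\mu_k,\bar\mu_k$. For small $\varepsilon>0$, the measure $\gamma+\varepsilon\sum_k(\mu_k\otimes\bar\mu_{k+1}-\gamma_k)$ would be a cheaper plan.

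This is our only use of optimality. From now on, \emph{$\gamma$ is any plan, and $\Gamma$ is a $c$-cyclically monotone, relatively closed subset of $N$ with $\gamma(\Gamma)=1$.}

\subsection{Choosing diagonal coordinates}

A \emph{box} is a set $U\subset N$ which in some product chart is a product of two compact convex sets, and on which $v\cdot Cv>0$ for $v\neq0$. Every point of $N$ has a box as a neighborhood, because a linear change of $\bar x$ makes $C=I$ at that point. For $(x,\bar x)$ and $(x_0,\bar x_0)$ in a box, the fundamental theorem of calculus gives
\begin{equation}\label{cross}
c(x,\bar x)=c(x,\bar x_0)+c(x_0,\bar x)-c(x_0,\bar x_0)-(x-x_0)\cdot\hat C\,(\bar x-\bar x_0),
\end{equation}
where $\hat C=\int_0^1\!\int_0^1C\big(x_0+r(x-x_0),\bar x_0+s(\bar x-\bar x_0)\big)\,dr\,ds$. Fix a box $U$, and let $E\subset\mathbf R^n$ be the compact image of $\Gamma\cap U$ under $z=x+\bar x$.

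\begin{lemma}\label{lem:minty}
There are Lipschitz maps $f,\bar f:\mathbf R^n\to\mathbf R^n$ with $f(z)+\bar f(z)=z$ such that $\Gamma\cap U=\{(f(z),\bar f(z)):z\in E\}$.
\end{lemma}

\begin{proof}
By compactness, $v\cdot Cv\geq\kappa|v|^2$ and $|Cv|\leq L|v|$ on $U$ for some $\kappa,L>0$. The same bounds hold for $\hat C$. If two points of $\Gamma\cap U$ differ by $(\Delta x,\Delta\bar x)$, then \eqref{cyc} with $m=2$ and \eqref{cross} give $\Delta x\cdot\hat C\Delta\bar x\geq0$. Hence
\[
\kappa|\Delta x|^2\leq\Delta x\cdot\hat C(\Delta x+\Delta\bar x)\leq L\,|\Delta x|\,|\Delta z|.
\]
So on $\Gamma\cap U$, the point $x$ is a Lipschitz function $f$ of $z\in E$. Extend $f$ to a Lipschitz map on $\mathbf R^n$ and set $\bar f(z)=z-f(z)$.
\end{proof}

\subsection{What happens at a regular point}

Call $z_0\in E$ \emph{regular} if $f$ is differentiable at $z_0$ and $E$ has density one there. Almost every point of $E$ is regular. At such a point we write
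\[
(x_0,\bar x_0)=(f(z_0),\bar f(z_0)),\quad X=Df(z_0),\quad\bar X=I-X,\quad\xi(z_0)=[X,\bar X],
\]
and we evaluate $B$ and all forms at $(x_0,\bar x_0)$.

For each $v\in\mathbf R^n$, the distance from $z_0+tv$ to $E$ is $o(t)$ as $t\downarrow0$. Otherwise $E$ would miss a fixed fraction of arbitrarily small balls about $z_0$. Taking nearest points of $E$, we obtain points of $\Gamma\cap U$ with
\begin{equation}\label{curve}
(x(t),\bar x(t))=(x_0,\bar x_0)+t\,(Xv,\bar Xv)+o(t).
\end{equation}
The next two lemmas come from inserting these points into \eqref{cyc}.

\begin{lemma}\label{lem:sym}
At a regular point, $B=\lambda X^TC\bar X$ is symmetric and positive semidefinite.
\end{lemma}

\begin{proof}
Given vectors $v_1,\dots,v_m$ and $v_{m+1}=v_1$, apply \eqref{cyc} to the corresponding points \eqref{curve}, and expand each cost by \eqref{cross}. The first three terms on the right of \eqref{cross} contribute equally to both sides. Multiplying by $\lambda/t^2$ and letting $t\to0$ leaves
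\[
\sum_{k=1}^m v_k\cdot B(v_{k+1}-v_k)\leq0.
\]
The choice $m=2$, $v_2=0$ gives $v_1\cdot Bv_1\geq0$. Next take the $v_k$ equally spaced on the circle $v(s)=e_i\cos s+e_j\sin s$, and let $m\to\infty$. The Riemann sums converge, giving
\[
0\geq\int_0^{2\pi}v(s)\cdot Bv'(s)\,ds=\pi\,(B_{ij}-B_{ji}).
\]
Exchanging $i$ and $j$ shows that $B_{ij}=B_{ji}$.
\end{proof}

Thus all of Lemma~\ref{lem:limit} applies to $\xi(z_0)$ at every regular point.

\begin{lemma}\label{lem:twist}
At a regular point with $\det X\neq0$, the only point of $\Gamma$ with first component $x_0$ is $(x_0,\bar x_0)$. The same holds with the two factors exchanged.
\end{lemma}

\begin{proof}
Let $(x_0,\bar y)\in\Gamma$, not necessarily in $U$. Applying \eqref{cyc} to this point and \eqref{curve} gives
\[
c(x(t),\bar x(t))-c(x_0,\bar x(t))\leq c(x(t),\bar y)-c(x_0,\bar y).
\]
The cost is smooth near both $(x_0,\bar x_0)$ and $(x_0,\bar y)$. Dividing by $t$ and letting $t\to0$, we get $Dc(x_0,\bar x_0)\cdot Xv\leq Dc(x_0,\bar y)\cdot Xv$. Since $Xv$ is arbitrary, the two covectors are equal, and (A1) gives $\bar y=\bar x_0$. The argument is symmetric in the factors.
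\end{proof}

\subsection{The measure and the current on $\Gamma$}

For $A\subset E$, write $\Gamma_A=\{(f(z),\bar f(z)):z\in A\}$.

\begin{proposition}\label{prop:area}
For every Borel set $A\subset E$,
\[
\int_A\alpha(\xi(z))\,dz=\gamma(\Gamma_A)=\int_A\bar\alpha(\xi(z))\,dz.
\]
In particular $\alpha(\xi)=\bar\alpha(\xi)=\Phi(\xi)$ almost everywhere on $E$.
\end{proposition}

\begin{proof}
The area formula for the Lipschitz map $f$ says that $f(A)$ is Lebesgue measurable and
\[
\int_A\rho(f(z))\,|\det Df(z)|\,dz=\int_{f(A)}\#\big(A\cap f^{-1}(x)\big)\,\rho(x)\,dx.
\]
The integrand on the left is $\alpha(\xi)$, since $\alpha(\xi)\geq0$ by Lemma~\ref{lem:limit}. The first marginal of $\gamma$ is $\rho$ and $\gamma(\Gamma)=1$, so
\[
\gamma(\Gamma_A)\leq\gamma\big(\Gamma\cap(f(A)\times\bar M)\big)=\int_{f(A)}\rho\,dx\leq\int_A\alpha(\xi)\,dz.
\]
If $A$ consists of regular points with $\det X\neq0$, then Lemma~\ref{lem:twist} makes both inequalities equalities. If $A$ contains no such point, the right side vanishes and equality holds again. Every Borel $A$ is a disjoint union of Borel sets of these two kinds. The proof for $\bar\alpha$ is the same.
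\end{proof}

Now let $K\subset\Gamma$ be compact. Cover it by finitely many boxes $U_j$, and split it into disjoint Borel pieces $\Gamma_{A_j}\subset U_j$. The current of integration over $K$ is
\begin{equation}\label{T}
T_K(\psi)=\sum_j\int_{A_j}\psi(\xi_j(z))\,dz,
\end{equation}
where $\xi_j$ is the $n$-vector field of the box $U_j$. The sets $A_j$ and the fields $\xi_j$ are bounded, so $T_K$ is a current supported in $K$.

\begin{remark}
Each term of \eqref{T} is the push-forward of $A_j$ by the inverse of $x+\bar x$, which is the construction of \cite[Section 3.3]{KMW}. The result does not depend on the choices made. Indeed, by the area formula it is integration over the rectifiable set $K$ with multiplicity one, and by Lemma~\ref{lem:limit} its orientation is a limit of positive $n$-vectors.

Only one of the two orientations has this property. To see this, work in a box and let $\sigma=dz^1\wedge\dots\wedge dz^n$. A spacelike plane contains no vector $(v,-v)\neq0$, so every positive $\zeta$ can be written $\sigma(\zeta)[Y,I-Y]$. Lemma~\ref{lem:limit} gives $\alpha([Y,I-Y])\geq0$, which forces $\sigma(\zeta)>0$. Since $\sigma(-\xi_j)=-1$, the $n$-vector $-\xi_j$ is not a limit of positive ones.
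\end{remark}

\subsection{The form $\Phi$ calibrates the current}

We can now prove the theorem, together with its local version.

\begin{theorem}\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}. Let $\gamma$ be a plan, and let $\Gamma$ be a $c$-cyclically monotone, relatively closed subset of $N$ with $\gamma(\Gamma)=1$. If $K\subset\Gamma$ is compact and $S$ is a compactly supported $n$-current homologous to $T_K$, then
\[
\|S\|\leq\|T_K\|=T_K(\Phi)=\gamma(K).
\]
In particular, this holds with $K=\Gamma=\spt\gamma$ when $\gamma$ is optimal and has compact support in $N$, which gives Theorem~\ref{th:intro}.
\end{theorem}

\begin{proof}
Let $\psi$ have comass at least one. In each box, Lemma~\ref{lem:sym}, inequality \eqref{key} and Proposition~\ref{prop:area} give
\[
\psi(\xi)\geq\sqrt{\alpha(\xi)\,\bar\alpha(\xi)}=\Phi(\xi)\qquad\text{almost everywhere on }E.
\]
Integrating, and using Proposition~\ref{prop:area} again, we get $T_K(\psi)\geq T_K(\Phi)=\gamma(K)$. By Lemma~\ref{lem:cal}, $\Phi$ itself has comass at least one, so $\|T_K\|=T_K(\Phi)$. Since $\Phi$ is closed,
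\[
\|S\|\leq S(\Phi)=T_K(\Phi)=\|T_K\|.
\]
Finally, a compactly supported optimal plan has finite cost, so its support satisfies \eqref{cyc}.
\end{proof}

\begin{corollary}
If $\Gamma$ is a $C^2$ spacelike $n$-dimensional submanifold near an interior point of $N$, then its mean curvature vanishes near that point.
\end{corollary}

\begin{proof}
Let $K\subset\Gamma$ be a small closed disc about the point. By \eqref{det}, Lemma~\ref{lem:sym} and Proposition~\ref{prop:area}, $\|\xi\|_h=\Phi(\xi)$ almost everywhere on $K$. A $C^1$-small deformation $K'$ fixing $\partial K$ still has positive tangent $n$-vectors. So Lemma~\ref{lem:cal} and Stokes' theorem give
\[
\vol_h(K')\leq\int_{K'}\Phi=\int_K\Phi=\vol_h(K),
\]
and the first variation of volume vanishes.
\end{proof}

\begin{remark}
The support of $\gamma$ may be noncompact or meet the cut locus. If $\gamma$ is optimal, has finite cost and gives the cut locus measure zero, then Theorem~\ref{th:main} applies to every compact subset of $\Gamma=N\cap\spt\gamma$. This makes precise the local statement indicated after \cite[Theorem 3.10]{KMW}.
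\end{remark}

\end{document}
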